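# Sharp Error Bounds for ZFP Compression of Floating-Point Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossy compression can stand in for IEEE storage only if its error is known in advance. Diffenderfer, Fox, Hittinger, Sanders, and Lindstrom bounded the block relative error of the fixed precision mode of ZFP by a constant $K_\beta$, where $\beta$ is the number of bit planes kept. We work in their arithmetic model, which has no overflow or underflow and rounds conversions toward zero. We determine the exact worst-case error of the integer steps of ZFP for every dimension $d$ and every $\beta$. For floating-point data, this gives an explicit constant that is always smaller than $K_\beta$. Let $\epsilon_k$ denote machine epsilon. If $d\ge2$, $7\cdot15^d\epsilon_k\le1$, and the leading term of $K_\beta$ is at most $1/4$, then the new constant is optimal up to a factor $1-C\epsilon_k$, with $C$ explicit. In double precision with $2\le d\le4$, the relative gap is then below $10^{-9}$. Finally, if $3\le\beta=o(d)$ and at least $2d$ bit planes are discarded, the worst-case error grows like $(5/4+o(1))^d$, whereas the base in $K_\beta$ is $15/4$.

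## 1. Introduction

On current computers, moving floating-point data often costs more than computing with it. Lossy compressors such as ZFP [7] reduce this cost in exchange for an additional error. A simulation that keeps its state in compressed form commits this error at every step, so a user needs a guarantee that holds for all inputs. Any slack in the guarantee is paid for in stored bits.

The standard guarantee is due to Diffenderfer, Fox, Hittinger, Sanders, and Lindstrom [2, Theorem 5.2]. Let $x$ be a block of $4^d$ values with $k$-bit mantissas, let $q$ be the precision of the integers used internally, and write $\epsilon_n=2^{1-n}$. If $\beta\le q-2d+2$ bit planes are kept, then compression followed by decompression satisfies $\|\tilde D\tilde Cx-x\|_\infty\le K_\beta\|x\|_\infty$, where

$$
K_\beta=\Big(\frac{15}{4}\Big)^d\Big((1+\epsilon_k)\Big(\tfrac83\epsilon_\beta+\epsilon_q\big(1+\tfrac83\epsilon_\beta\big)\big(k_L(1+\epsilon_q)+1\big)\Big)+\epsilon_k\Big)
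$$

and $k_L=\frac74(2^d-1)$. A slightly larger constant is given for $q-2d+2<\beta<q+2$ in [2, Appendix B]. We denote the leading term of $K_\beta$ by

$$A_\beta:=\tfrac83\,(15/4)^d\,\epsilon_\beta .$$

The constant $K_\beta$ underlies the stability analysis of inline compression in [3]. The ZFP documentation [8] quotes $A_\beta$ alone, without round-off terms, although ZFP is known to miss error tolerances close to machine epsilon [9]. Fox and Lindstrom [4] studied the distribution of the error, including the bias caused by the asymmetry of negabinary truncation. Kotov and Ciccarelli [6] bounded the error of a related scheme built on Hadamard transforms. To our knowledge, $K_\beta$ is still the best proven worst-case bound for ZFP, and no matching lower bound has been established.

This paper studies the smallest valid constant, $K^*_\beta$. Instead of adding up norm bounds for the separate steps, we follow the exact set of possible errors through the algorithm. This gives four results in the model of [2].

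1. The largest error of the integer steps is an explicit integer $E_{d,m}$, where $m$ is the number of discarded bit planes (Theorem 4.3).
2. For every $0\le\beta\le q+2$, the constant $K_\beta$ can be replaced by a smaller constant $\hat K_\beta$ (Theorem 5.1). For $\beta\le q$, it is at most $A_\beta$ rounded up to a multiple of $\epsilon_k$. The round-off terms of $K_\beta$, of orders $(15/4)^d\epsilon_k$ and $(15/2)^d\epsilon_q$, thus shrink to less than one $\epsilon_k$ in every dimension.
3. If $d\ge2$, $7\cdot15^d\epsilon_k\le1$, and $A_\beta\le1/4$, then $(1-C\epsilon_k)\hat K_\beta\le K^*_\beta\le\hat K_\beta$, where $C$ depends only on $d$ and $q-k$ (Theorem 5.5).
4. If $3\le\beta=o(d)$ and $\beta\le q-2d+2$, then $K^*_\beta=(5/4+o(1))^d$, so the leading term itself is too large by an exponential factor (Theorem 5.6).

Section 2 recalls the algorithm, and Section 3 collects the lemmas we need. Section 4 analyzes the integer steps. Section 5 proves the upper and lower bounds for floating-point data, and Section 6 compares the constants numerically.

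## 2. ZFP Data Compression

We use the model and step numbers of [2]. Fix integers $d\ge1$, $1\le k\le q$, and $0\le\beta\le q+2$. A *$k$-bit number* is a real number whose nonzero binary digits lie in $k$ consecutive positions. Let $\mathrm{tr}$ and $\mathrm{fl}_k$ denote rounding toward zero to an integer and to a $k$-bit number, respectively. As in [2], overflow and underflow are not modeled.

*Step 1.* The array is cut into independent blocks. We consider one nonzero block $x$ of $k$-bit numbers, indexed by $\{1,2,3,4\}^d$.

*Step 2.* Let $e_{max}=\lfloor\log_2\|x\|_\infty\rfloor$ and $\ell=e_{max}-q+1$. The block is replaced by the integer block $a=\mathrm{tr}(2^{-\ell}x)$.

*Step 3.* Define

$$B(s,t)=\Big(\Big\lfloor\frac{s+t}2\Big\rfloor,\ t-\Big\lfloor\frac{s+t}2\Big\rfloor\Big).$$

The map $\tilde L:\mathbb Z^4\to\mathbb Z^4$ applies $B$ in place to $(a_1,a_4)$, $(a_3,a_2)$, $(a_1,a_3)$, and $(a_4,a_2)$, in this order. It then performs $a_4\leftarrow a_4+\lfloor a_2/2\rfloor$ and $a_2\leftarrow a_2-\lfloor a_4/2\rfloor$. The transform $\tilde L_d$ applies $\tilde L$ to all lines along axis $d$, then along axis $d-1$, and so on.

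*Steps 4–7.* The coefficients are reordered, written in base $-2$, and encoded by bit plane. These steps are lossless.

*Step 8.* The $m=q+2-\beta$ lowest negabinary digits of every coefficient are set to zero. We denote this operation by $T$.

The backward transform $\tilde L^{-1}$, which is not a true inverse of $\tilde L$, first performs $a_2\leftarrow a_2+\lfloor a_4/2\rfloor$ and $a_4\leftarrow a_4-\lfloor a_2/2\rfloor$. It then applies $(s,t)\mapsto(s-t,s+t)$ to the four pairs above in reverse order. Applying it along axes $1,\dots,d$ gives $\tilde L_d^{-1}$. The complete round trip is

$$
\tilde D\tilde Cx=2^\ell\,\mathrm{fl}_k\big(Z(\mathrm{tr}(2^{-\ell}x))\big),\qquad Z:=\tilde L_d^{-1}\,T\,\tilde L_d .
$$

We set $K^*_\beta:=\sup_x\|\tilde D\tilde Cx-x\|_\infty/\|x\|_\infty$.

Without rounding, the two transforms are the matrices

$$
L=\frac1{16}\begin{bmatrix}4&4&4&4\\5&1&-1&-5\\-4&4&4&-4\\-2&6&-6&2\end{bmatrix},\qquad
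L^{-1}=\frac14\begin{bmatrix}4&6&-4&-1\\4&2&4&5\\4&-2&4&-5\\4&-6&-4&1\end{bmatrix}.
$$

Their Kronecker powers satisfy $\|L_d\|_\infty=1$ and $\|L_d^{-1}\|_\infty=(15/4)^d$.

**Table 1.** Notation.

| Symbol | Description |
|---|---|
| $\lambda=15/4$ | the norm $\Vert L^{-1}\Vert_\infty$ |
| $m=q+2-\beta$ | number of discarded bit planes |
| $\Delta=2^m$ | quantization step, so that $A_\beta=\frac23\Delta\lambda^d\epsilon_q$ |
| $\sigma$ | $+1$ for odd $m$ and $-1$ for even $m$ |
| $h_j=2^{\max(m-2j,0)}$, $h=h_d$ | spacing of decoded values after $j$ axes |
| $u=2^{q-k}=\epsilon_k/\epsilon_q$ | spacing of $k$-bit numbers in $[2^{q-1},2^q)$ |
| $[-N,P]_{\mathbb Z}$ | the integers from $-N$ to $P$ |
| $\mathbf 1$, $\mathbf e_i$ | the all-ones block and the $i$th unit block |

## 3. Preliminary Definitions and Lemmas

### 3.1. Negabinary Truncation

Let $P_0$ and $N_0$ be the sums of $2^i$ over the even and the odd $i\in\{0,\dots,m-1\}$, respectively. Then $P_0+N_0=\Delta-1$. The larger of the two equals $\lfloor2\Delta/3\rfloor$. It is $P_0$ for odd $m$ and $N_0$ for even $m$.

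**Lemma 3.1.** *The map $c\mapsto(Tc,\,c-Tc)$ is a bijection from $\mathbb Z$ onto $\Delta\mathbb Z\times[-N_0,P_0]_{\mathbb Z}$.*

*Proof.* The retained digits sum to a multiple of $\Delta$. The discarded digits sum to an element of $[-N_0,P_0]_{\mathbb Z}$, which is a complete residue system modulo $\Delta$. ∎

### 3.2. Preimages of the Decorrelating Transform

The last two steps of $\tilde L$ are invertible integer lifting steps in the sense of [1], whereas each application of $B$ loses one bit. To describe the effect exactly, define for $n\in\mathbb Z$

$$
\psi(n)=\Big\lfloor\frac{n+2}4\Big\rfloor=\Big\lceil\frac{n-1}4\Big\rceil,\qquad
\chi(n)=\begin{cases}\lfloor n/4\rfloor-1,&n\equiv1\pmod4,\\ \lfloor n/4\rfloor,&\text{otherwise.}\end{cases}
$$

Both functions increase by $1$ when $n$ increases by $4$. For $n\equiv0,1,2,3\pmod 4$, respectively,

$$
n-4\psi(n)=0,\,1,\,-2,\,-1\qquad\text{and}\qquad n-4\chi(n)=0,\,5,\,2,\,3. \tag{3.1}
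$$

Checking the four residues also gives

$$
\max\{\chi(n-1),\chi(n)\}=\Big\lfloor\frac n4\Big\rfloor,\qquad \min\{\chi(n),\chi(n+1)\}=\Big\lceil\frac{n-5}4\Big\rceil. \tag{3.2}
$$

**Lemma 3.2.** *For every $c\in\mathbb Z^4$, the solutions of $\tilde La=c$ are exactly the vectors*

$$
\begin{aligned}
a_1&=c_1-c_3+\chi(6c_2-c_4)+p_1+p_3-p_4,\\
a_2&=c_1+c_3+\psi(2c_2+5c_4),\\
a_3&=c_1+c_3-\psi(2c_2+5c_4)+p_2,\\
a_4&=c_1-c_3-\chi(6c_2-c_4)+p_3+p_4,
\end{aligned}\tag{3.3}
$$

*with $p\in\{0,1\}^4$. The choice $p=0$ gives $\tilde L^{-1}c$.*

*Proof.* Undoing the last two steps replaces $(c_2,c_4)$ by $y=c_2+\lfloor c_4/2\rfloor$ and $w=c_4-\lfloor y/2\rfloor$. The preimages of $(s,t)$ under $B$ are $(s-t,s+t)$ and $(s-t+1,s+t)$. Undo the four applications of $B$, recording the choices by $p_4,p_3,p_2,p_1$. This gives (3.3) with $y-w$ in place of the $\chi$ term and $y+w$ in place of the $\psi$ term.

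Write $2c_2+c_4=4n+r$ with $0\le r\le3$. Then $y=2n+\lfloor r/2\rfloor$ and $w=c_4-n$. Since $\psi(r)=\chi(3r)=\lfloor r/2\rfloor$,

$$
\begin{aligned}
y+w&=\psi\big(4(n+c_4)+r\big)=\psi(2c_2+5c_4),\\
y-w&=\chi\big(4(3n-c_4)+3r\big)=\chi(6c_2-c_4).\qquad∎
\end{aligned}
$$

Define the lattice $\Lambda:=4^dh\,L_d^{-1}\mathbb Z^{4^d}$. The entries of its elements are multiples of $h$.

**Lemma 3.3.**

1. *If $z\in4\mathbb Z^4$ and $a,c\in\mathbb Z^4$, then $\tilde L^{-1}(c+z)=\tilde L^{-1}c+L^{-1}z$ and $\tilde L(a+L^{-1}z)=\tilde La+z$.*
2. *For every integer block $a$ and every $v\in\Lambda$, we have $Z(a+v)=Z(a)+v$. If $m\ge2d$, then $Z=L_d^{-1}T\tilde L_d$.*
3. *For every integer block $a$, we have $\|\tilde L_da-L_da\|_\infty\le\frac{13}4d$.*

The linearity of $\tilde L^{-1}$ on multiples of four is already used in [2, 4].

*Proof.* With $p=0$ and with $n/4$ in place of $\psi(n)$ and $\chi(n)$, formula (3.3) becomes $a=L^{-1}c$. Part 1 follows because both functions increase by $1$ when $n$ increases by $4$.

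For part 2, the entries of $L_dv$ are multiples of both $4^d$ and $\Delta$. Each application of $L^{-1}$ removes at most two factors of $2$, so part 1 applies along every axis, and Lemma 3.1 applies to $T$. If $m\ge2d$, the same divisibility holds for $T\tilde L_da$, which gives the second claim.

For part 3, let $c=\tilde La$ in one dimension. By (3.1) and (3.3), $\|a-L^{-1}c\|_\infty\le\frac54+2$. Hence $\|La-c\|_\infty\le\frac{13}4$. Since $\|L\|_\infty=1$, the errors of the $d$ axes at most add. ∎

### 3.3. Translating a Block

By Lemma 3.3, translating an integer block by an element of $\Lambda$ does not change its error. The next lemma uses this freedom to move a block near a given target while matching one entry exactly. Let

$$R:=\tfrac73\,15^dh .$$

**Lemma 3.4.** *Let $b,t\in\mathbb R^{4^d}$, and let $i$ be an index with $b_i-t_i\in h\mathbb Z$. Then there is $v\in\Lambda$ such that $(b+v)_i=t_i$ and $\|b+v-t\|_\infty\le R$.*

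*Proof.* Rounding the entries of $L_d(t-b)$ to multiples of $4^dh$ gives $v\in\Lambda$ with $\|b+v-t\|_\infty\le\frac12 15^dh$. The discrepancy $(b+v-t)_i$ is a multiple of $h$.

Let $g_l\in\Lambda$ be $4^dh$ times the Kronecker product of $l$ copies of the fourth column of $L^{-1}$ and $d-l$ copies of the first. Its entries are odd multiples of $4^{d-l}h$, and $\|g_l\|_\infty\le5^dh$. For $l=d,\dots,1$ in turn, add $n_lg_l$ to $v$, choosing $n_l\in\{-1,0,1,2\}$ so that the discrepancy becomes a multiple of $4^{d-l+1}h$. These additions increase the norm by at most $2d\,5^dh\le\frac23 15^dh$, so it is now at most $\frac76 15^dh$.

Finally, cancel the discrepancy with a multiple of $g_0=4^dh\mathbf 1$. This at most doubles the norm. ∎

### 3.4. A Weighted Inequality for the Coefficients

The following lemma is used only in Section 5.3. Let $\omega=(1,\frac32,1,\frac54)$, which lists the largest magnitude in each column of $L^{-1}$. For a multi-index $i$, put $\omega_i=\omega_{i_1}\cdots\omega_{i_d}$.

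**Lemma 3.5.** *For real $\nu\ge3$ and $a\in\mathbb R^{4^d}$,*

$$\sum_i\omega_i\,|(L_da)_i|^\nu\le\Gamma_\nu^{\,d}\,\|a\|_\infty^\nu,\qquad \Gamma_\nu:=\tfrac54+30\big(\tfrac34\big)^\nu .$$

*Proof.* Let $\mu=\frac18(1,3,3,1)$. It suffices to show, for $z\in\mathbb R^4$ and $c=Lz$, that

$$\sum_i\omega_i|c_i|^\nu\le\Gamma_\nu\sum_i\mu_i|z_i|^\nu .$$

Indeed, this can be applied along one axis at a time, and the weights $\mu_i$ sum to $1$.

Normalize so that $\sum\mu_i|z_i|^\nu=1$. Then $\|z\|_\infty^\nu\le8$. Jensen's inequality gives $|c_4|\le\sum\mu_i|z_i|\le1$. For $n\in\{1,3\}$, Jensen's and Hölder's inequalities give

$$
|c_n|^\nu\le\Big(\tfrac14\sum_i|z_i|^{\nu/3}\Big)^3\le\tfrac1{64}\Big(\sum_i\mu_i^{-1/2}\Big)^2=\tfrac12\big(1+3^{-1/2}\big)^2<\tfrac54 .
$$

So the largest of $|c_1|,|c_3|,|c_4|$ contributes at most $\frac54$ to the weighted sum.

The sum and the difference of any two of rows $1,3,4$ of $L$ have $1$-norm at most $\frac54$. Hence the other two of these three numbers are at most $\frac58\|z\|_\infty$. Also $|c_2|\le\frac34\|z\|_\infty$. The three remaining terms therefore contribute at most $(1+\frac54+\frac32)\cdot8\cdot(\frac34)^\nu=30(\frac34)^\nu$. ∎

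## 4. Error Analysis of the Integer Steps of ZFP

### 4.1. The Set of Possible Errors

For an integer block $a$, put $a^{(d)}=a$, and obtain $a^{(j-1)}$ by applying $\tilde L$ along axis $j$ of $a^{(j)}$. Put $\hat a^{(0)}=Ta^{(0)}$, and obtain $\hat a^{(j)}$ by applying $\tilde L^{-1}$ along axis $j$ of $\hat a^{(j-1)}$. Thus $\hat a^{(d)}=Z(a)$. We call $j$ the *level*.

**Proposition 4.1.** *Fix a level $j$ and an index $i$. As $a$ runs over all integer blocks, the pair $(\hat a^{(j)}_i,\ a^{(j)}_i-\hat a^{(j)}_i)$ runs over the whole of a set*

$$h_j\mathbb Z\times[-N,P]_{\mathbb Z},$$

*where $P,N\ge0$ depend only on $m$ and $i_1,\dots,i_j$. At level $0$, $(P,N)=(P_0,N_0)$. If $P+N\ge1$, the pair $(P',N')$ at level $j+1$ is as follows.*

| $i_{j+1}$ | $P'$ | $N'$ |
|---|---|---|
| 1 | $\lfloor(10P+5N+8+\alpha)/4\rfloor$ | $\lfloor(5P+10N+9)/4\rfloor$ |
| 2 | $\lfloor(15P+\gamma)/4\rfloor$ | $\lfloor(15N+\delta)/4\rfloor$ |
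| 3 | $\lfloor(8P+7N+4+\delta)/4\rfloor$ | $\lfloor(7P+8N+\gamma)/4\rfloor$ |
| 4 | $\lfloor(5P+10N+13)/4\rfloor$ | $\lfloor(10P+5N+\alpha)/4\rfloor$ |

*Here $(\alpha,\gamma,\delta)$ is $(0,2,1)$ if $h_j\ge4$, $(2,2,3)$ if $h_j=2$, and $(5,3,3)$ if $h_j=1$. If $P=N=0$, the four pairs are $(2,1)$, $(0,0)$, $(1,0)$, $(2,0)$, and they do not exceed the values in the table.*

*Proof.* By Lemma 3.2, choosing $a$ is equivalent to choosing $a^{(0)}$ freely, together with four free bits for each line at each level. The case $j=0$ is therefore Lemma 3.1.

The pair at level $j$ and index $i$ depends only on choices made at levels up to $j$, within the set of indices whose last $d-j$ coordinates agree with those of $i$. For the four entries of a line along axis $j+1$, these sets are disjoint. By induction, the decoded values $\hat c\in h_j\mathbb Z^4$, the errors $r\in[-N,P]_{\mathbb Z}^4$, and the bits $p$ of that line can be chosen independently. The new decoded values are $\tilde L^{-1}\hat c$. The new errors are

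$$
\begin{aligned}
&r_1-r_3+X+p_1+p_3-p_4,&&\qquad r_1+r_3+Y,\\
&r_1+r_3-Y+p_2,&&\qquad r_1-r_3-X+p_3+p_4,
\end{aligned}\tag{4.1}
$$

read row by row, where

$$
\begin{aligned}
X&=\chi(n+6r_2-r_4)-\chi(n),& n&=6\hat c_2-\hat c_4,\\
Y&=\psi(n'+2r_2+5r_4)-\psi(n'),& n'&=2\hat c_2+5\hat c_4 .
\end{aligned}
$$

Each of $n$ and $n'$ runs over $h_j\mathbb Z$.

*The attainable set is a product.* If $h_j\ge4$, the errors do not depend on $\hat c$. Each entry of $\tilde L^{-1}\hat c=L^{-1}\hat c$ then runs over $(h_j/4)\mathbb Z$, because each row of $4L^{-1}$ has greatest common divisor $1$. If $h_j\le2$, we may add any even integer to $\hat c_1$ or $\hat c_2$ without changing the errors. Adding $2$ changes each decoded entry by $2$ in the first case and by an odd number in the second. So every integer occurs with every attainable error.

If $P=N=0$, then $X=Y=0$ and (4.1) gives the stated pairs. Assume from now on that $P+N\ge1$.

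*The errors form an interval.* For fixed $\hat c$, a unit change of $r_2$ or $r_4$ changes $X$ and $Y$ by at most $2$, and both vanish at $r=0$. Hence consecutive attainable values of $X$ differ by at most $2$, and the same holds for $Y$. The independent term $r_1\pm r_3$ runs over at least three consecutive integers and fills these gaps. The terms in $p$ also run over intervals.

*The endpoints.* The quantity $6r_2-r_4$ lies between $-(6N+P)$ and $6P+N$, and it takes the two smallest and the two largest integer values in that range. By (3.2), for fixed $n$,

$$
\max X=\Big\lfloor\frac{6P+N+(n-4\chi(n))}4\Big\rfloor,\qquad
\max(-X)=\Big\lfloor\frac{6N+P+5-(n-4\chi(n))}4\Big\rfloor .
$$

Since $\psi$ is nondecreasing, for fixed $n'$,

$$
\max Y=\Big\lfloor\frac{7P+2+(n'-4\psi(n'))}4\Big\rfloor,\qquad
\max(-Y)=\Big\lfloor\frac{7N+1-(n'-4\psi(n'))}4\Big\rfloor .
$$

Maximize over $n,n'\in h_j\mathbb Z$ using (3.1). The four numerators become $6P+N+\alpha$, $6N+P+5$, $7P+\gamma$, and $7N+\delta$. Substituting into (4.1) gives the table. ∎

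### 4.2. The Largest Error

Proposition 4.1 gives the exact range of the error at each of the $4^d$ positions. The maximum over all positions obeys a scalar recursion.

**Definition 4.2.** Start from

$$
E_{0,m}=\lfloor2^{m+1}/3\rfloor\ \ (m\ge3),\qquad E_{1,2}=9,\qquad E_{1,1}=5,\qquad E_{1,0}=2,\quad E_{2,0}=9,
$$

and define all later terms by

$$
E_{j+1,m}=\Big\lfloor\frac{15E_{j,m}+\theta_j}4\Big\rfloor,\qquad
\theta_j=\begin{cases}1,&2j<m,\ m\text{ even},\\2,&2j<m,\ m\text{ odd},\\3,&2j\ge m.\end{cases}
$$

**Theorem 4.3.** *For all $d\ge1$ and $m\ge0$,*

$$\max_{a\in\mathbb Z^{4^d}}\|Z(a)-a\|_\infty=E_{d,m}.$$

*Proof.* Write $E_j=E_{j,m}$. Call $P$ the *major* side of a pair $(P,N)$ if $m$ is odd, and call $N$ the major side if $m$ is even. The other side is *minor*. From the last starting level of Definition 4.2 onward, we prove the following for the pairs at level $j$.

- (a) Every pair has $\max(P,N)\le E_j$, with equality for some pair.
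- (b) Every pair has $P+N\le2E_j-5+\theta_j$.
- (c) If $\theta_j<3$, every minor side is at most $E_j-1$.

*Starting levels.* For $m=3$, the pair at level $0$ is $(5,2)$, and $\theta_0=2$. For $m\ge4$, the two sides at level $0$ differ by at least $5$. So (a)–(c) hold for $m\ge3$. For smaller $m$, Proposition 4.1 gives these pairs.

| Case | Pairs |
|---|---|
| $m=2$, level 1 | $(7,8),\ (4,7),\ (6,6),\ (9,5)$ |
| $m=1$, level 1 | $(5,3),\ (4,0),\ (3,2),\ (4,3)$ |
| $m=0$, level 1 | $(2,1),\ (0,0),\ (1,0),\ (2,0)$ |
| $m=0$, level 2, from $(2,1)$ | $(9,7),\ (8,4),\ (7,6),\ (8,7)$ |

The third row settles the case $d=1$, $m=0$. By monotonicity, every other pair at level $2$ for $m=0$ is dominated by one in the fourth row. Here $\theta_j=3$, and (a) and (b) can be read from rows one, two, and four.

*Induction.* Let $\theta=\theta_j$. If $i_{j+1}\ne2$, then by (a) and (b) both $P'$ and $N'$ are at most

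$$
\Big\lfloor\frac{5\max(P,N)+5(P+N)+13}4\Big\rfloor\le\Big\lfloor\frac{15E_j+5\theta-12}4\Big\rfloor=E_{j+1}-(3-\theta).
$$

Now let $i_{j+1}=2$. If $\theta=3$, each side $s$ becomes $\lfloor(15s+\theta)/4\rfloor$. If $\theta<3$, this is true of the major side, and by (c) the minor side becomes at most $\lfloor(15E_j-12)/4\rfloor<E_{j+1}$. In either case, a side equal to $E_j$ becomes $E_{j+1}$. Since $\theta_{j+1}\ge\theta$, this proves (a) and (c) at level $j+1$.

Finally, every row of the table in Proposition 4.1 satisfies $4(P'+N')\le15(P+N)+22$. Using (b) and $4E_{j+1}\ge15E_j+\theta-3$, we obtain

$$P'+N'\le2E_{j+1}+\frac{13\theta-47}4\le2E_{j+1}-5+\theta .$$

This proves (b). The theorem is (a) at level $d$. ∎

From now on, $E:=E_{d,m}$.

**Lemma 4.4.** *We have $E\ge\frac12\Delta\lambda^d$ and $E+1\le\frac23\max(\Delta,4)\lambda^d\le\frac2315^dh$.*

*Proof.* The recursion gives $E_{j+1,m}-\frac2{11}\ge\lambda(E_{j,m}-\frac2{11})$. For each $m$, the last starting value satisfies $E_{j,m}-\frac2{11}\ge\frac12\Delta\lambda^j$. Together with $E_{1,0}\ge\lambda/2$, this proves the lower bound.

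For $m=2$ and for odd $m\ge3$, we have $E_{1,m}=\frac52\Delta-1$. For even $m\ge4$, we have $E_{1,m}=\frac52\Delta-3$. The recursion gives $E_{j+1,m}+1\le\lambda(E_{j,m}+1)$, which proves the upper bound for $m\ge2$. For $m\le1$, comparing starting values shows that $E_{d,m}\le E_{d,2}$. The last inequality holds because $4^dh=\max(\Delta,4^d)$. ∎

### 4.3. An Extremal Block with an Aligned Entry

The largest entry of a block produced by Step 2 is a multiple of $u$. To respect this constraint, we need an extremal block in which some other entry can be translated to a power of two.

**Lemma 4.5.** *Suppose that $d\ge2$ or $h=1$. Then there are an integer block $b$ and indices $i\ne i'$ such that $|b_i-Z(b)_i|=E$ and $b_{i'}\in h\mathbb Z$.*

*Proof.* If $h=1$, use Theorem 4.3. Otherwise $m>2d\ge4$. Start from $a^{(0)}=t\mathbf 1$ with $t=\sigma E_{0,m}$, so that $Ta^{(0)}=0$. Construct $b=a^{(d)}$ by (3.3). Take all bits to be zero, except that $p_2=1$ on those lines along axis $1$ whose second coordinate is $1$. Then $Z(b)=0$.

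On a constant line with value $s$, the second output of (3.3) is $\psi(15s)$. Since $\psi(15\sigma E_{j,m})=\sigma E_{j+1,m}$ for $j<d$, we get $b_i=\sigma E$ at $i=(2,\dots,2)$.

Now take $i'=(3,2,\dots,2)$. For odd $m$, we have $t=(2\Delta-1)/3\equiv1\pmod4$. For even $m$, we have $t=(2-2\Delta)/3\equiv2\pmod4$. In both cases,

$$t':=2t-\psi(7t)=(\sigma\Delta-2)/6 .$$

At level $1$, every line along axis $2$ with first coordinate $3$ equals $(t'+1,t',t',t')$. Its second output is

$$\psi(15t'+4)=\psi\big(\tfrac52\sigma\Delta-1\big)=5\sigma2^{m-3}.$$

At each later level the common value is a multiple of $4$, because $m>2d$, so it is multiplied by exactly $15/4$. Hence $b_{i'}=10\sigma\,15^{d-2}h$. ∎

## 5. Sharp Error Bounds for ZFP Compression and Decompression

### 5.1. Upper Bound

It remains to account for the two conversions. Round $E$ down to a multiple of $h$, and round the result up to a multiple of $u$:

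$$E^\flat:=h\lfloor E/h\rfloor,\qquad G:=u\lceil E^\flat/u\rceil .$$

**Theorem 5.1.** *Let $d\ge1$, $k\le q$, and $0\le\beta\le q+2$. Every nonzero block $x$ of $k$-bit numbers satisfies*

$$
\|\tilde D\tilde Cx-x\|_\infty\le\hat K_\beta\,2^{e_{max}}\le\hat K_\beta\|x\|_\infty,\qquad \hat K_\beta:=\epsilon_q\max\{E+1,\ G\}.
$$

*Proof.* After scaling by a power of two, we may assume that $\ell=0$. Then $2^{e_{max}}=1/\epsilon_q$ and $\|x\|_\infty<2^q$. Fix an entry $y$ of $x$. Let $z$ be the corresponding entry of $Z(\mathrm{tr}\,x)$, and let $f=\mathrm{fl}_k(z)$. By Proposition 4.1 and Theorem 4.3,

$$z\in h\mathbb Z,\qquad|z-\mathrm{tr}\,y|\le E,\qquad |z-y|<E+1 .$$

We use only these facts, which are invariant under a change of sign. So assume that $z\ge0$. Then $f$ is the largest $k$-bit number not exceeding $z$.

If $f=z$, then $|f-y|<E+1$. If $y\le z$, then $y\le f\le z$ because $y$ is a $k$-bit number, and again $|f-y|<E+1$.

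The remaining case is $f<z<y$. Let $w$ be the spacing of the $k$-bit numbers at $z$. Since $z<2^q$, we have $w\le u$. Since $z$ is a multiple of $h$ but not of $w$, we have $w>h$. As $y>z$, the number $y$ is a multiple of $w$, and in particular an integer. Thus $y-z$ is a multiple of $h$ that is at most $E$, so $y-z\le E^\flat\le G$. Now $y-f$ is the least multiple of $w$ that is at least $y-z$, and $G$ is a multiple of $w$. Therefore $y-f\le G$. ∎

**Corollary 5.2.** *For $0\le\beta\le q$,*

$$\hat K_\beta\le\epsilon_k\lceil A_\beta/\epsilon_k\rceil<A_\beta+\epsilon_k .$$

*If in addition $\beta\le k-2d+3$, then $\hat K_\beta\le A_\beta$. Moreover, $\hat K_\beta<K_\beta$ for all $0\le\beta\le q+2$.*

*Proof.* Both $E+1$ and $G$ are at most $u\lceil(E+1)/u\rceil$. If $\beta\le q$, then $\Delta\ge4$, and Lemma 4.4 gives $(E+1)\epsilon_q\le A_\beta$. This proves the first claim. The second follows from $A_\beta/\epsilon_k=5\cdot15^{d-1}2^{k-2d+3-\beta}$.

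For the last claim, note that $A_\beta+\epsilon_k<K_\beta$. If $\beta>q$, Lemma 4.4 gives $\hat K_\beta<\frac83\lambda^d\epsilon_q+\epsilon_k$, which is less than $K_\beta$ because $k_L+1\ge\frac{11}4$. ∎

So the formula in the documentation [8] is a rigorous bound, round-off included, when $\beta\le\min(q,k-2d+3)$. Appendix A shows that in this model it can fail for larger $\beta$.

The next corollary concerns absolute tolerances. Its lower bound on $\beta$ is obtained in [2] only under the idealization $k=q=\infty$.

**Corollary 5.3.** *Let $b$ be an integer with $2^{-b}\ge\epsilon_k2^{e_{max}}$. If $0\le\beta\le q$ and $\beta\ge b+e_{max}+\log_2(\frac{16}3\lambda^d)$, then $\|\tilde D\tilde Cx-x\|_\infty\le2^{-b}$.*

*Proof.* The number $2^{-b-e_{max}}$ is a multiple of $\epsilon_k$ and is at least $A_\beta$. By Corollary 5.2, it is at least $\hat K_\beta$. ∎

If $\mathrm{fl}_k$ is replaced by any rounding with relative error at most $\epsilon_k$, such as rounding to nearest [5], then Theorem 4.3 and the triangle inequality give the constant $(1+\epsilon_k)(E+1)\epsilon_q+\epsilon_k$. The remaining results concern rounding toward zero.

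### 5.2. Lower Bound

Put

$$\eta:=3R\epsilon_k=7\cdot15^dh\,\epsilon_k,\qquad \xi:=\lambda^d\big(\epsilon_k+\tfrac{13}4d\,\epsilon_q\big).$$

**Proposition 5.4.**

1. *If $\eta\le1$ and $G>E$, then some block has error exactly $\hat K_\beta2^{e_{max}}$, and $K^*_\beta\ge\hat K_\beta/(1+\hat K_\beta)$.*
2. *If $\eta\le1$, $G\le E$, and either $d\ge2$ or $h=1$, then $K^*_\beta\ge\hat K_\beta-\eta\epsilon_q$.*
3. *If $m\ge2d$ and $A_\beta\le\frac14$, then $K^*_\beta\ge A_\beta-2\xi$.*

*Proof.* All blocks constructed below have $\ell=0$. In parts 1 and 2 we have $3R\le2^{k-1}$, so integers of magnitude at most $3R$ are $k$-bit numbers. Also $E<R$ by Lemma 4.4.

*Part 1.* Here $\hat K_\beta=G\epsilon_q$. We have $h<u$, since otherwise $G=E^\flat\le E$. Also $G<E+u\le2^{q-1}$.

The errors at a fixed index form an interval containing $0$. So there are an integer block $b$, an index $i$, and a sign $\tau$ with $b_i-Z(b)_i=\tau E^\flat$. In particular, $b_i\in h\mathbb Z$. Apply Lemma 3.4 at $i$ with target $\tau(2^{q-1}+G)\mathbf e_i$, and let $x=b+v$. Then $x_i$ is a multiple of $u$, and all other entries are integers of magnitude at most $R$. So $x$ is a block of $k$-bit numbers with $\|x\|_\infty=2^{q-1}+G$. By Lemma 3.3,

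$$Z(x)_i=\tau\,(2^{q-1}+G-E^\flat).$$

Since $0\le G-E^\flat<u$, this entry is rounded to $\tau2^{q-1}$. The error at $i$ is $G$.

*Part 2.* Here $\hat K_\beta=(E+1)\epsilon_q$. Take $b,i,i'$ from Lemma 4.5, with $b_i-Z(b)_i=\tau E$. Apply Lemma 3.4 at $i'$ with target $2^{q-1}\mathbf e_{i'}+\tau R\,\mathbf e_i$, and let $a=b+v$. Then $a_{i'}=2^{q-1}$ and $0\le\tau a_i\le2R$, and the other entries have magnitude at most $R$.

Let $x$ agree with $a$, except that $\tau x_i$ is the largest $k$-bit number less than $\tau a_i+1$. Then $\mathrm{tr}\,x=a$ and $\|x\|_\infty=2^{q-1}$. Moreover,

$$\tau(x_i-a_i)\ge1-(2R+1)\epsilon_k\ge1-\eta .$$

The entry $Z(a)_i=a_i-\tau E$ has magnitude at most $2R$, so $\mathrm{fl}_k$ leaves it unchanged. The error at $i$ is therefore at least $E+1-\eta$.

*Part 3.* Let $s=u+\frac{13}4d$, so that $\xi=s\lambda^d\epsilon_q$. We may assume that $2\xi<A_\beta$, which means $s<\Delta/3$. Since $m\ge2d$, we have $15^dh=\lambda^d\Delta$ and $R=\frac72A_\beta2^{q-1}<2^{q-1}$.

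Let $g=L_d^{-1}\mathbf 1$ and $i=(2,\dots,2)$, so that $g_i=\|g\|_\infty=\lambda^d$. The real block $b=\frac23\sigma\Delta g$ has $b_i=\frac23\sigma15^dh\in h\mathbb Z$. Apply Lemma 3.4 at $i$ with target $-\sigma2^{q-1}\mathbf e_i$, and set

$$z=b+v-\sigma sg,\qquad x=\mathrm{fl}_k(z),\qquad a=\mathrm{tr}\,x .$$

Then $\|z\|_\infty=|z_i|=2^{q-1}(1+\xi)<2^q$, and hence $\|a-z\|_\infty<u$. Also $L_dz=L_dv+\sigma(\frac23\Delta-s)\mathbf 1$. By Lemma 3.3, $\|\tilde L_da-L_dz\|_\infty<s$. So every entry of $\sigma(\tilde L_da-L_dv)$ is an integer in $(0,\frac23\Delta)$.

The entries of $L_dv$ are multiples of $\Delta$, so Lemma 3.1 gives $T\tilde L_da=L_dv$. Thus $Z(a)=v$. Since $|v_i|=2^{q-1}(1+A_\beta)<2^q$, the final rounding changes $v_i$ by less than $u$. Consequently,

$$K^*_\beta\ge\frac{A_\beta-\epsilon_k-\xi}{1+\xi}\ge A_\beta-\epsilon_k-\xi-A_\beta\xi\ge A_\beta-2\xi,$$

where we used $\epsilon_k\le\frac4{15}\xi$ and $A_\beta\le\frac14$. ∎

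Together, the three constructions show that Theorem 5.1 is optimal up to a relative error of the order of machine epsilon.

**Theorem 5.5.** *Let $d\ge2$, $k\le q$, and $7\cdot15^d\epsilon_k\le1$. For every $\beta\le q+2$ with $A_\beta\le\frac14$,*

$$
(1-C\epsilon_k)\,\hat K_\beta\le K^*_\beta\le\hat K_\beta,\qquad C:=\max\Big\{15^d,\ 42\lambda^d\big(2^{q-k}+\tfrac{13}4d\big)\Big\}.
$$

*Proof.* The upper bound is Theorem 5.1. We estimate the relative gap $1-K^*_\beta/\hat K_\beta$ using Proposition 5.4 and Lemma 4.4.

If $\eta\le1$ and $G>E$, then $h\le u/2$, and the gap is at most

$$\hat K_\beta<(E+u)\epsilon_q\le\big(\tfrac1315^d+1\big)\epsilon_k\le15^d\epsilon_k .$$

If $\eta\le1$ and $G\le E$, the gap is at most $\eta/E\le14\cdot4^d(h/\Delta)\epsilon_k\le15^d\epsilon_k$.

If $\eta>1$, then $h>1$, so $m>2d$ and $\eta=\frac{21}2uA_\beta$. Hence $\hat K_\beta\ge E\epsilon_q\ge\frac34A_\beta>1/(14u)$. By Corollary 5.2 and part 3 of Proposition 5.4, $\hat K_\beta-K^*_\beta\le\epsilon_k+2\xi\le3\xi$. The gap is therefore at most $42u\xi\le C\epsilon_k$. ∎

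### 5.3. Few Bit Planes in High Dimension

When $\beta$ is small compared with $d$, most coefficients are too small to survive Step 8, and the leading term is no longer sharp. Kotov and Ciccarelli [6] exploit the scarcity of surviving coefficients for Hadamard transforms through an $\infty\to1$ norm. Here the high powers in Lemma 3.5 give the exact base of the exponential growth.

**Theorem 5.6.** *Let $d\ge4$, $k\le q$, and $1\le\beta\le\min(d,\ q-2d+2)$. Then*

$$K^*_\beta\le\Big(\frac{24d}\beta\Big)^{3\beta}\Big(\frac54\Big)^d .$$

*If also $3\le\beta\le3+d/11$, then*

$$K^*_\beta\ge\frac14\binom d{\beta-3}5^{3-\beta}\Big(\frac54\Big)^d-1 .$$

*In particular, $(K^*_\beta)^{1/d}\to5/4$ as $d\to\infty$ with $3\le\beta=o(d)$ and $q\ge\beta+2d-2$.*

*Proof.* Assume that $\ell=0$, and let $a=\mathrm{tr}\,x$. Let $c$ and $\tilde c$ be corresponding entries of $L_da$ and $\tilde L_da$, and suppose that $T\tilde c\ne0$. By Lemma 3.1, $|\tilde c|>\Delta/3$, and so $|T\tilde c|\le|\tilde c|+\frac23\Delta\le3|\tilde c|$. By Lemma 3.3,

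$$|\tilde c-c|\le\tfrac{13}4d\le4^d/12\le\Delta/12\le|\tilde c|/4 .$$

Thus $\Delta\le|T\tilde c|\le4|c|$. It follows that every coefficient, surviving or not, satisfies $|T\tilde c|\le\Delta(4|c|/\Delta)^\nu$ for $\nu\ge3$.

Since $Z=L_d^{-1}T\tilde L_d$ and $4\|a\|_\infty/\Delta\le2^\beta$, Lemma 3.5 gives

$$\|Z(a)\|_\infty\le4\cdot2^{\beta(\nu-1)}\,\Gamma_\nu^{\,d}\,\|a\|_\infty .$$

Choose $\nu$ so that $(3/4)^\nu=\beta/(24d)$. Then $\nu\ge3$, $\Gamma_\nu=\frac54(1+\beta/d)$, and $2^\nu\le(24d/\beta)^{2.41}$. Neither $\mathrm{tr}$ nor $\mathrm{fl}_k$ increases magnitudes, so

$$
K^*_\beta\le1+4\Big(\frac e2\Big)^\beta\Big(\frac{24d}\beta\Big)^{2.41\beta}\Big(\frac54\Big)^d\le6^\beta\Big(\frac{24d}\beta\Big)^{2.41\beta}\Big(\frac54\Big)^d .
$$

The upper bound follows from $6<24^{0.59}$.

For the lower bound, let $w=(-1,1,-1,1)^T$, so that $Lw=(0,-\frac12,0,1)^T$. Take $x=(-2)^{q-1}w^{\otimes d}$. All exact partial transforms of $x$ have entries divisible by $4$, so $\tilde L_dx=L_dx$ by Lemma 3.3. The nonzero coefficients have indices in $\{2,4\}^d$. A coefficient whose index contains $l$ twos equals $(-2)^{q-1-l}$. This is a single negabinary digit, and it survives exactly when $l\le\beta-3$. Using the second row of $L^{-1}$,

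$$Z(x)_{(2,\dots,2)}=(-2)^{q-1}\Big(\frac54\Big)^d\ \sum_{l=0}^{\beta-3}\binom dl\Big(-\frac15\Big)^l .$$

The terms alternate in sign. Since $11l\le d$, each is at least twice as large in magnitude as the one before. So the last term has magnitude at least $1$, and the sum has at least half its magnitude. The final rounding loses less than a further factor of $2$. This proves the lower bound, and the limit follows from the two bounds. ∎

## 6. Numerical Comparison

The values in this section are evaluations of the formulas above. Table 2 lists the exact integer errors for small $m$. Its first row is the error that remains when every bit plane is kept.

**Table 2.** The maximum error $E_{d,m}$ of the integer steps.

| $m$ | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| 0 | 2 | 9 | 34 | 128 |
| 1 | 5 | 19 | 72 | 270 |
| 2 | 9 | 34 | 128 | 480 |
| 3 | 19 | 71 | 267 | 1002 |
| 4 | 37 | 139 | 522 | 1958 |

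For $m\ge\max(3,2d)$ and $d=1,2,3,4$, the difference $\frac23\Delta\lambda^d-E_{d,m}$ equals $1,4,15,56$ for odd $m$ and $3,11,41,154$ for even $m$.

Table 3 compares the two constants in double precision, where $k=53$ and $q=62$. For $\beta>q-2d+2$, the applicable constant of [2] is slightly larger than the listed $K_\beta$.

**Table 3.** The pair $(K_\beta,\ \hat K_\beta)$ in units of $\epsilon_k$.

| $\beta$ | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| 53 | (13.8, 10) | (51.7, 38) | (194.7, 141) | (735.6, 528) |
| 56 | (5.0, 2) | (18.9, 5) | (71.7, 18) | (274.2, 66) |
| 60 | (3.8, 1) | (14.5, 1) | (55.2, 2) | (212.4, 4) |
| 63 | (3.8, 1) | (14.3, 1) | (54.2, 1) | (208.8, 1) |

The gain is largest at high precision, where it exceeds a factor of $200$ for $d=4$. For $\beta$ well below $k$, both constants are close to $A_\beta$. For $2\le d\le4$ we have $C\epsilon_k<10^{-9}$, so whenever $A_\beta\le\frac14$, no valid constant can be smaller than $\hat K_\beta$ by one part in $10^9$. The condition on $A_\beta$ holds in all three dimensions once $\beta\ge13$.

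## 7. Conclusion

The forward transform of ZFP has explicit preimages, and the entries combined along each axis depend on disjoint sets of free choices. These two facts determine the exact range of the integer error at every position of a block. The resulting constant $\hat K_\beta$ is smaller than the constant of [2] for all parameters, and it is optimal up to a factor $1-C\epsilon_k$ under the hypotheses of Theorem 5.5. It can replace $K_\beta$ in any argument that uses only the bound for a single round trip, such as the error accumulation estimates of [3].

Some cases are not settled to this accuracy. Theorem 5.5 does not cover $d=1$. There, for $\beta\le q$ and $A_\beta\le\frac14$, our bounds may differ by an additive $O(\epsilon_k)$. We also have not determined the growth rate of $K^*_\beta$ when $\beta$ is proportional to $d$ and $A_\beta>\frac14$. Finally, overflow and underflow lie outside the model.

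## Appendix A. A Toy Example Attaining the Bound

Take $d=1$, $k=24$, $q=30$, and $\beta=27$. Then $m=5$, $h=8$, and $u=64$, so $E=79$, $E^\flat=72$, and $G=128$. Let

$$x=(58,\ 2^{29}+128,\ -58,\ -72)^T .$$

*Compression.* Here $\ell=0$, so Step 2 changes nothing. Step 3 gives $2^{25}(4,1,4,6)^T+(14,53,21,53)^T$. The discarded digits take values in $[-10,21]_{\mathbb Z}$, so Step 8 leaves $2^{25}(4,1,4,6)^T+(0,32,0,32)^T$.

*Decompression.* The backward transform returns $(40,\ 2^{29}+56,\ -56,\ -40)^T$, and $\mathrm{fl}_k$ changes the second entry to $2^{29}$.

The error is $128=\hat K_\beta2^{e_{max}}$. For comparison, $K_\beta\|x\|_\infty\approx330$. The leading term alone gives $A_\beta\|x\|_\infty\approx80$, which this block exceeds.
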